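\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Oracle Complexity of Second-Order Convergence in\\ Private Stochastic Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many gradient and Hessian evaluations a differentially private (DP) algorithm needs to find an $\alpha$-second-order stationary point (SOSP) of a non-convex risk in $\R^d$. Existing lower-bound arguments have two limitations: \textbf{(i)} the hard non-convex instances do not account for privacy, and \textbf{(ii)} the arguments that charge for privacy at every step assume that intermediate estimates are private. We construct a smooth loss whose local minima record, invisibly to the algorithm, whether any stage of the optimization relied on too few records. This gives a lower bound of $\tilde\Omega(\min\{\sqrt d/\alpha^2,\,d/\alpha\})$ evaluations for every algorithm whose final output is DP. The algorithm may reuse records, keep non-private state and compute without limit. A single-pass algorithm matches the bound, so the oracle complexity is $\tilde\Theta(\sqrt d/\alpha^2)$ for all $d\ge\alpha^{-2}$. For constant $\epsilon$, the known rate $\tilde O(n^{-1/3}+(\sqrt d/(n\epsilon))^{1/2})$ is therefore optimal among near-linear-time algorithms whenever its privacy term dominates. We also obtain the tight complexity of distributed learning with homogeneous clients.
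\end{abstract}

\section{Introduction}

In non-convex learning, a point with a small gradient may be a saddle. The usual target is therefore a second-order stationary point (SOSP), at which the Hessian is also nearly positive semi-definite. When the $n$ training records are sensitive, the point must be found under differential privacy (DP)~\cite{dmns}.

A sequence of works has studied this problem for the population risk, with algorithms that train in one pass over the data. Tao et al.~\cite{tao} corrected the analysis of~\cite{ganesh} and obtained the error $\tilde O(n^{-1/3}+(\sqrt d/(n\epsilon))^{2/5})$. Liu and Talwar~\cite{lt} obtained
\begin{equation}\label{eq-rate}
\tilde O\Big(n^{-1/3}+\big(\sqrt d/(n\epsilon)\big)^{1/2}\Big),
\end{equation}
which equals the single-pass rate for first-order stationary points~\cite{arora}. These rates are compared with the lower bound $\Omega(n^{-1/2}+\sqrt d/(n\epsilon))$ of~\cite{arora}, which holds already for convex losses. Tao et al.\ conjectured that this lower bound is not tight for DP-SOSP and asked for a stronger one.

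\noindent{\bf Limitations in the State-of-the-Art.}
There is a simple reason to expect~\eqref{eq-rate} to be optimal for one pass. A descent path with slope $\alpha$ can have length $1/\alpha$. The gradient has to be estimated afresh after each unit of length, and one private estimate takes $\sqrt d/\alpha$ records. This suggests $\sqrt d/\alpha^2$ evaluations in total. But only the \emph{output} has to be private. \textbf{(i)} An algorithm can explore the standard hard instances with small, non-private batches and protect only its final answer. \textbf{(ii)} That answer has $d$ coordinates, too few to expose $1/\alpha$ separate $d$-dimensional estimates.

\noindent{\bf Our Contributions.}
We show that the expected bound nevertheless holds.

\noindent{\bf 1. A hard instance that records how it was solved:}
We construct Lipschitz, smooth and Hessian-Lipschitz losses on which reaching an SOSP requires $\tilde\Omega(1/\alpha)$ successive mean estimates. Each estimate is checked against the records and then forgotten. The result of the check changes the location of the final point, and the algorithm can neither read nor erase it.

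\noindent{\bf 2. Tight oracle complexity of DP-SOSP:}
Every DP algorithm needs $\tilde\Omega(\min\{\sqrt d/\alpha^2,d/\alpha\})$ evaluations, even with a constant curvature tolerance (Theorem~\ref{th-lower}). This is tight for $d\ge\alpha^{-2}$ (Corollary~\ref{co-tight}). For constant $\epsilon$ it shows that~\eqref{eq-rate} is optimal among near-linear-time algorithms when $d\ge n^{2/3}$, which is exactly when the second term dominates. In particular, it proves the conjecture of~\cite{tao} for the class of algorithms studied there. We do not settle the conjecture for algorithms with an unrestricted number of evaluations.

\noindent{\bf 3. Application to distributed learning:}
For homogeneous clients with enough local data, the same complexity is attained without a trusted server, and no amount of communication reduces it (Corollary~\ref{co-dist}).

All proofs are in the appendices.

\section{Related Work}

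\paragraph{Private Non-Convex Optimization}
Private SOSP of empirical risks were studied in~\cite{wcx,ganesh}, and population guarantees in~\cite{ganesh,tao,lt}. The rate~\eqref{eq-rate} has since been extended to minimax problems~\cite{xu}. With many passes, the empirical gradient norm can be reduced to $\tilde O((\sqrt d/(n\epsilon))^{2/3})$~\cite{arora,tc}, and exponential-time warm starts do better in low dimension~\cite{luw}. Recent progress in adaptive data analysis~\cite{ada} lowers the statistical cost of reusing records. Our result concerns the computational cost: in high dimension, no polynomial improvement on~\eqref{eq-rate} for SOSP is possible at constant $\epsilon$ without polynomially many passes.

\paragraph{Oracle Lower Bounds}
Without privacy, lower bounds for stationary points hide a long path in the domain~\cite{hpv,vavasis,carmon}. In high dimension, $\Omega(\alpha^{-3})$ stochastic gradients are necessary~\cite{arjevani}. Arora et al.~\cite{arora} give an informal barrier for private methods that privatize each gradient query. Menart and Nikolov~\cite{mn} prove lower bounds for non-smooth convex optimization through private oracles. We place no privacy requirement on the oracle or the iterates.

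\paragraph{Tracing and Hidden Structure}
Our check of an estimate is the inner-product test of fingerprinting attacks~\cite{buv,dssuv}. Hiding a tracing scheme from a bounded algorithm is an idea from~\cite{dnrrv,hu}. The simulation argument follows Shoup's analysis of generic groups~\cite{shoup}, and the geometric part uses random projections of manifolds~\cite{bw} and tubular neighborhoods~\cite{federer}. No cryptographic assumption is needed.

\section{Limitations of the State-of-the-Art}

This section explains informally what a hard instance has to overcome.

\subsection{Limitation 1: Hidden Paths Can Be Explored Without Privacy}

In the usual chain constructions, every record describes the same hidden path. An algorithm can find its end non-privately, repeat this on a few disjoint subsamples, and release the common answer. Privacy is then paid for once. To charge for it at every stage, the final point must depend on which records were used along the way.

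\subsection{Limitation 2: The Output Is Too Short}

One could store the estimate from each of $K\approx1/\alpha$ stages in its own block of $d/K$ coordinates. Each stage then needs only $\sqrt{d/K}/\alpha$ records, which loses a factor $\sqrt K$. So every stage must use almost all coordinates and then be erased. A short summary of the stage can survive. However, an algorithm that can see which summary is kept can add noise to exactly that summary. The loss must hide it while keeping three bounded derivatives.

\section{Preliminaries}

\noindent{\bf Notations.}
We write $\|\cdot\|$ for Euclidean and operator norms, and $u_+=\max\{u,0\}$. The letters $c,C$ denote positive absolute constants that may change between lines. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors. Fix a smooth nondecreasing $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

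\noindent{\bf Stochastic Optimization.}
A dataset $D=(z_1,\dots,z_n)$ is drawn i.i.d.\ from a distribution $\mathcal D$, and $F(x)=\mathbb E_{z\sim\mathcal D}f(x;z)$.

\begin{assumption}\label{as-loss}
Every loss $f(\cdot;z):\R^d\to\R$, its gradient and its Hessian are $1$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as-gap}
The algorithm is given a point $x_0$ with $F(x_0)-\inf F\le1$.
\end{assumption}

These are the assumptions of~\cite{lt}, with the constants set to one.

\begin{definition}[SOSP]
A point $x$ is an $(\alpha,\alpha_H)$-SOSP if $\|\nabla F(x)\|\le\alpha$ and $\nabla^2F(x)\succeq-\alpha_HI$. An $\alpha$-SOSP is an $(\alpha,\sqrt\alpha)$-SOSP.
\end{definition}

\noindent{\bf Oracle Model.}
An algorithm accesses $D$ through adaptive queries $(x,i)$, each of which returns the value, gradient and Hessian of $f(\cdot;z_i)$ at $x$. A \emph{$Q$-query algorithm} makes at most $Q$ queries on every input. It may query a record repeatedly, and its other computation is unrestricted.

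\noindent{\bf Differential Privacy.}
An algorithm is $(\epsilon,\delta)$-DP if its output $\hat x$ satisfies
\[
\Pr[\hat x(D)\in O]\le e^\epsilon\Pr[\hat x(D')\in O]+\delta
\]
for all measurable $O$ and all datasets $D,D'$ of losses satisfying Assumption~\ref{as-loss} that differ in one record.

\section{A Hard Instance That Records How It Was Solved}\label{sec-instance}

\subsection{Our Approach}

The loss is a narrow valley around a manifold with four coordinates: a cyclic \emph{clock} $s$, a unit vector $y$ of dimension $\tilde\Theta(d)$, a \emph{progress} coordinate $v$, and a \emph{name} $\nu$. All SOSP have $|v|>K$, where $K=\tilde\Theta(1/\alpha)$. The coordinates $v$ and $\nu$ are stretched so much that an algorithm cannot walk any useful distance along them. They change appreciably only when the clock completes a turn.

Halfway through a turn, the records pull $y$ towards an unknown mean that depends on $v$. During the rest of the turn the $y$-direction is stretched by successive doublings. After logarithmically many doublings, the manifold can depend on very fine features of $y$ and still have bounded curvature. At the end of the turn, $v$ increases if $y$ is accurate. The name $\nu$ receives a random shift, plus a much larger shift if $y$ is correlated with the noise of a designated record. The stretching is then undone and $y$ is free to be reused.

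An algorithm sees only how the shift of $\nu$ varies locally, so it cannot detect the large shift. Someone who knows the whole manifold can read it from the output.

\subsection{The Construction}

\noindent{\bf Parameters.}
Let $L=1+\epsilon+\log(nd/\alpha)$, where $\alpha\le1$. We assume that $d/L^2$ and $1/(\alpha L)$ exceed a large absolute constant. Let $P$ be the least power of two above $C_0e^L$, for a large constant $C_0$. For a small constant $c_1$, set
\begin{gather*}
J=400\log_2P,\quad m=\lfloor c_1d/J\rfloor,\quad K=\lfloor c_1/(\alpha J)\rfloor,\quad a=1/K,\quad T=4K,\\
h=P^{-30},\quad \Lambda=P^{70},\quad \Omega=P^{40}.
\end{gather*}
Write points of the unit sphere $S^m\subset\R^{m+1}$ as $y=(y_0,\bar y)$ with $\bar y\in\R^m$.

Let $\psi(u)=\exp(-1/(4-u^2))$ for $|u|<2$, and $\psi(u)=0$ otherwise. For $k\in\Z$ define
\[
\gamma_k(u)=\psi(u-k)\Big/\Big(\sum_{k'\in\Z}\psi(u-k')^2\Big)^{1/2}.
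\]
Then $\gamma(u)=(\gamma_k(u))_k$ is a nonnegative unit vector with at most four nonzero entries. We also fix a smooth partition of unity $\{\beta_c\}$ on $\R^{m+1}$, given by Lemma~\ref{le-partition}. Each $\beta_c$ is supported in a cube of side $h$ with center $y_c$. We say that $c$ is \emph{near} $y$ if this support comes within $h/P$ of $y$. At most $m+2$ indices are near any point, and we keep only those near some point of $S^m$.

\noindent{\bf Records.}
For each \emph{round} $t\in\Z/T\Z$, draw $\mu_t\sim\mathcal N(0,I_m)$. Record $i$ contains the vectors
\[
z_{i,t}=a\mu_t+\xi_{i,t},\qquad \xi_{i,t}\sim\mathcal N(0,I_m).
\]
All basic random variables in this section are independent. Put
\[
\mu(v)=\sum_{t\in\Z}\gamma_t(v)\mu_t,\qquad z_i(v)=\sum_{t\in\Z}\gamma_t(v)\operatorname{clip}(z_{i,t}),\qquad A(y,v)=\frac{\ip{\bar y}{\mu(v)}}{\sqrt m},
\]
where clip is the projection onto the ball of radius $4\sqrt m$. The tables and keys defined next are shared by all records.

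\noindent{\bf Progress.}
Let $Y_{t,c}=\ip{\bar y_c}{\mu_t}+P^{-10}\eta_{t,c}$, with $\eta_{t,c}\sim\mathcal N(0,1)$. For a small constant $g_0\le1$, define
\[
\tilde A(y,v)=\frac1{\sqrt m}\sum_{t,c}\gamma_t(v)\beta_c(y)Y_{t,c},\qquad g=g_0\,\chi(8\tilde A-1),\qquad g^*=g_0\,\chi(8A-1).
\]
A turn of the clock adds $g(y,v)$ to $v$. The noise in $Y$ prevents the derivatives of $g$ from revealing $\mu_t$.

\noindent{\bf Name.}
The construction takes a \emph{tag function} $\tau(y,v)\in[0,1]$, defined for $\|y\|\le2$ and $v\in\R/T\Z$. It is a function of $(\mu,\xi)$ and is chosen in Section~\ref{sec-lower}. A \emph{cell} is a pair $(c,k)$, with $k$ an integer modulo $T/h$. Define
\[
H_{c,k}=\lfloor P^{20}\tau(y_c,hk)\rfloor+X_{c,k},\qquad H(y,v)=\sum_{c,k}\beta_c(y)\,\gamma_k(v/h)^2\,H_{c,k},
\]
where $\Pr[X_{c,k}=u]\propto\exp(-|u|/P^{10})$ for $u\in\Z$. A turn of the clock adds $H(y,v)$ to $\nu$.

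\noindent{\bf The manifold.}
On $\mathcal F=S^m\times(\R/T\Z)\times(\R/\Omega\Z)$, let
\[
\Psi(y,v,\nu)=\big(y,\;v+g(y,v),\;\nu+H(y,v)\big).
\]
On the event $\cG$ below, $\Psi$ is a diffeomorphism. Let $\cM$ be the quotient of $\R\times\mathcal F$ by the relation $(s+J,\omega)\sim(s,\Psi\omega)$. For $(s,y,v,\nu)\in\R\times\mathcal F$ and a \emph{level} $j\in\Z$, write $(y,v_j,\nu_j)=\Psi^{\lfloor j/J\rfloor}(y,v,\nu)$. Let $\lambda_j=2^{|j-J/2|}$ for $0\le j\le J$, extended with period $J$.

The \emph{chart} at $(s,y)\in(\R/J\Z)\times S^m$ is the map
\[
(\sigma,w)\mapsto\Big(s+\sigma,\ \frac{\lambda y+w}{\|\lambda y+w\|}\Big),\qquad\lambda=\lambda_{\lfloor s\rfloor},
\]
on the open unit ball of $\R\times y^\perp$. The chart at a point $p=(s,y,v,\nu)\in\cM$ with $0\le s<J$ has two more coordinates, the increments of $\Lambda v$ and $\nu$. We write $|p'|_p$ for the norm of the coordinates of $p'$ in the chart at $p$, and set $|p'|_p=1$ outside that chart.

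\noindent{\bf The embedding.}
Split $x\in\R^d$ into blocks $x^1$ and $x^2$ of dimensions $d_1=\lfloor d/2\rfloor$ and $d_2=d-d_1$. The first block performs the stretching, through a fixed map.

\begin{lemma}[Stretching]\label{le-stretch}
There is a smooth map $E_1:(\R/J\Z)\times S^m\to\R^{d_1}$ with $\|E_1\|\le2$ such that, in every chart, its derivatives of orders $1$ to $5$ are at most $C$, and
\[
\|E_1(s',y')-E_1(s,y)\|\ge c\,|(s',y')|_{(s,y)}.
\]
\end{lemma}

The second block hides $v$ and $\nu$. Draw \emph{keys} $b_{j,k,l}\sim\mathcal N(0,I_{d_2}/d_2)$, with indices modulo $J$, $\Lambda T$ and $\Omega$ respectively, and put
\[
E_2(s,y,v,\nu)=\sum_{j,k,l\in\Z}\gamma_j(s)\,\gamma_k(\Lambda v_j)\,\gamma_l(\nu_j)\,b_{j,k,l},\qquad E=(E_1,E_2).
\]
The map $E$ is well defined on $\cM$. A key is \emph{active} at $p$ if its coefficient is nonzero. At most $64$ keys are active, and their coefficients form a unit vector. The initial point is $x_0=E(p_0)$, where $p_0$ has $s=J/4$, $y_0=1$ and $v=\nu=0$.

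\noindent{\bf The loss.}
Let $\chi_1=\chi(s-J/2)$, $\chi_2=\chi(s-J/2-1)$ and $\chi_3=\chi(s-J+1)$, and set
\[
\theta(s)=\tfrac1{20}\chi_1+\tfrac{19}{20}\chi_2-\chi_3,\qquad
\zeta(s)=-\tfrac{s}{20J}-\tfrac1{10}\chi_1+\tfrac9{20}\chi_2-\tfrac3{10}\chi_3.
\]
Let $W$ be smooth and $T$-periodic, with $W(v)=2v/g_0$ for $|v|\le K+1$ and with its first three derivatives bounded by $C$. For $0\le s\le J$, define
\begin{equation}\label{eq-phi}
\phi_z=(\tfrac12-y_0)_+^4+a\zeta(s)-a\big[(1-\chi_3)W(v)+\chi_3W(v+g(y,v))\big]-\theta(s)\frac{\ip{\bar y}{z(v)}}{\sqrt m}.
\end{equation}
We have $\theta(J)=\zeta(J)=0$, so this formula, continued just past $s=J$, agrees with its value at $(s-J,\Psi\omega)$. Hence $\phi_z$ is a $C^3$ function on $\cM$.

Let $r\le1/100$ be a small constant and put $u(x)=\operatorname{dist}(x,E(\cM))^2/r^2$. The \emph{tube} is the set $\{u<1\}$. For $x$ in the tube, let $\pi(x)\in\cM$ be the point whose image is nearest to $x$. For a large constant $B$ and then a small constant $\kappa$, define
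\begin{equation}\label{eq-loss}
f(x;z)=\kappa\Big[-B(1-u)_+^4+\big(1-\chi(4u-1)\big)\phi_z(\pi(x))+\chi(4u-1)\sqrt{1+\|x-x_0\|^2}\Big].
\end{equation}
The population risk $F$ averages this loss over a fresh record, with $\mu$, the tables and the keys held fixed.

Let $\cG$ be the event that the following hold.
\begin{itemize}
\item All $\|\mu_t\|$ and $\|\xi_{i,t}\|$ are at most $2\sqrt m$, and $\|\mu(v)\|/\sqrt m\in[0.99,1.01]$ for all $v$.
\item All $|\eta_{t,c}|\le P$, and all $|X_{c,k}|\le P^{12}$.
\item The Gram matrix of the keys is entrywise within $10^{-3}$ of the identity.
\end{itemize}
There are at most $P^{112}$ keys and $e^P$ table entries, and $m,d_2\ge CL$. The condition on $\mu(v)$ involves only the Gram matrices of four consecutive $\mu_t$. Tail bounds and a union bound therefore give $\Pr[\cG]\ge1-1/P$. Outside $\cG$ we set all losses to zero.

\subsection{Main Results for the Instance}

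\begin{lemma}[Regularity]\label{le-regular}
On $\cG$, the maps $\Psi^{-1}$ and $\pi$ are well defined, and Assumptions~\ref{as-loss} and~\ref{as-gap} hold for all values of the vectors $z_t$.
\end{lemma}

\begin{lemma}[Location of SOSP]\label{le-sosp}
There is a constant $c_2>0$ such that, on $\cG$, every $(\alpha,c_2)$-SOSP $x$ of $F$ lies in the tube, and the progress coordinate of $\pi(x)$ lies outside $[-K,K]$ modulo $T$.
\end{lemma}

We next describe what an algorithm can learn. Say that $x$ \emph{touches} a vector $b$ if $\|x^2\|\le3$ and $\ip{x^2}{b}\ge1/10$. On $\cG$, if $x$ is in the tube, then $\ip{x^2}{b_{j,k,l}}$ is within $0.02$ of the coefficient of that key at $\pi(x)$. The largest coefficient is at least $1/8$. Thus
\begin{equation}\label{eq-touch}
\text{a point $x$ of the tube touches some key, and touches only keys active at $\pi(x)$.}
\end{equation}

\begin{definition}[Ideal Run]\label{def-ideal}
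The algorithm interacts with a simulator that keeps a list of \emph{labels}. A label has a level $j\in\{0,\dots,J-1\}$, an integer $k$, a formal name $l$, a vector and a history. A formal name is an integer plus an integer combination of the symbols $H_{c,k'}$. Two labels are \emph{equivalent} if their levels agree, their integers agree modulo $\Lambda T$, and the differences of table entries read so far imply that their names are equal. Each new label gets a fresh $\mathcal N(0,I_{d_2}/d_2)$ vector. Initially the list has a label, with empty history, for each key active at $p_0$.

A query $(x,i)$ is processed as follows. The output is processed as one more query, with $i=1$.
\begin{enumerate}
\item Choose $(s,y)\in\R\times S^m$ and a listed label $(j,k,l)$ such that $\|x^1-E_1(s,y)\|\le r$, $|s-j|\le3$, and $x$ touches the label's vector. If there is no such choice, answer as if $x$ were outside the tube. Otherwise call $y$ the \emph{anchor} of the query and put $v=k/\Lambda$. Let $\cU$ be the set of $(s',y',v',\nu')$ with $(s',y')$ in the chart at $(s,y)$, $|\Lambda v'-k|<3$ and $|\nu'-l|<3$.
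\item For each $t$ with $|t-v|\le5$, read $z_{i,t}$ and all $Y_{t,c}$ with $c$ near $y$. The query is said to \emph{use} these rounds.
\item If a level $\ge J$ is active somewhere on $\cU$, the query has the \emph{crossing} $(+1,y,v)$. If a negative level is active, it has the crossing $(-1,y,v^-)$, where $v^-+g(y,v^-)=v$. For a crossing $(\pm1,y,\tilde v)$, read the \emph{differences} between all $H_{c,k'}$ with $c$ near $y$ and $|k'-\tilde v/h|\le3$.
\item For each key active on $\cU$ that has no equivalent label yet, add a label. Its history is that of the chosen label, followed by the crossing if its level was outside $[0,J)$ before reduction modulo $J$. Answer by~\eqref{eq-loss}, with $\cU$ in place of $\cM$ and the labels' vectors in place of the keys.
\end{enumerate}
\end{definition}

Step 4 needs only what has been read. The weights in the definition of $H$ sum to one, so near a crossing $H$ equals one unknown integer $H_{c,k'}$ plus a known function. Integer shifts of $\nu$ only relabel the keys, and $\phi_z$ does not depend on $\nu$. The \emph{transcript} consists of the algorithm's coins, the labels' vectors and everything read.

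\begin{lemma}[Simulation]\label{le-sim}
Fix a $Q$-query algorithm with $Q\le d/\alpha$. Suppose that $\tau$ is $P^3$-Lipschitz whenever the first condition of $\cG$ holds.
\begin{enumerate}
\item[(a)] The real and ideal runs can be coupled so that the following holds with probability $1-O(1/P)$. The event $\cG$ occurs, the outputs agree, each label's vector is the key obtained by evaluating its name, and the output touches no unlisted key.
\item[(b)] Replacing $\tau$ by $0$ changes the joint law of $(\mu,\xi)$ and the ideal transcript by $O(1/P)$ in total variation.
\end{enumerate}
Both claims remain true if one record is replaced by an independent copy while $\tau$ is left unchanged.
\end{lemma}

Although the algorithm cannot see the tags, they add up in the names. Let $I_t(v,v')$ be the integral from $v$ to $v'$ of the indicator of the \emph{window} $[t,t+1]+T\Z$.

\begin{lemma}[Accumulation]\label{le-ledger}
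Under the same conditions and on $\cG$, every label $(j,k,l)$ satisfies, for all $t$,
\[
\Big|I_t(0,k/\Lambda)-\sum\sigma\,I_t\big(v,v+g^*(y,v)\big)\Big|\le P^{-5},\qquad
\Big|P^{-20}\,l-\sum\sigma\,\tau(y,v)\Big|\le P^{-5}.
\]
Here $l$ is evaluated, and the sums run over the crossings $(\sigma,y,v)$ in the label's history.
\end{lemma}

\section{Tight Oracle Complexity for Finding DP-SOSP}

\subsection{The Lower Bound}\label{sec-lower}

Set
\[
\ell=4\sqrt{\log P},\qquad q=\Big\lfloor10^{-4}\min\Big\{\frac m{\ell^2},\ \frac{K\sqrt m}{\ell}\Big\}\Big\rfloor.
\]
Call a round \emph{light} if at most $q$ queries use it. In a light round, every accurate anchor can be traced to a record. This holds although each query also tells the algorithm how accurate its anchor is.

\begin{lemma}[Tracing]\label{le-trace}
Consider the ideal run with $\tau=0$ and $Q\le d/\alpha$. With probability $1-O(1/P)$, the following holds. If a query with anchor $y$ uses a light round $t$ and $\ip{\bar y}{\mu_t}\ge\sqrt m/16$, then $\ip{\bar y}{\xi_{i,t}}\ge2\ell$ for some $i\in[n]$.
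\end{lemma}

The tag function for record $i$ and window $t$ measures the progress made in that window and attributed to that record:
\begin{equation}\label{eq-tag}
\begin{gathered}
\rho_i(y)=\chi\Big(\max_{t'}\frac{\ip{\bar y}{\xi_{i,t'}}}{\ell}-1\Big),\qquad w_i=\rho_i\prod_{i'<i}(1-\rho_{i'}),\\
\tau_{i,t}(y,v)=w_i(y)\,I_t\big(v,v+g^*(y,v)\big).
\end{gathered}
\end{equation}
At a traceable anchor the weights $w_i$ sum to one. The algorithm may turn the clock backwards, and so move attributed progress from one record to another. But if it passes a window using only traceable anchors, the total attributed progress is about one. Some record then leaves a mark on the output. This gives our main result.

\begin{theorem}[Lower Bound]\label{th-lower}
There is an absolute constant $c_0>0$ with the following property. Let $\epsilon\ge0$, $\delta\le1/(20n)$, $\alpha\in(0,1]$ and $L=1+\epsilon+\log(nd/\alpha)$. Suppose $\alpha\le c_0^2/L$ and $d\ge L^2/c_0$. Suppose that an $(\epsilon,\delta)$-DP $Q$-query algorithm returns an $(\alpha,c_0)$-SOSP of $F$ with probability at least $3/4$ whenever Assumptions~\ref{as-loss} and~\ref{as-gap} hold. Then
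\[
Q\ \ge\ \frac{c_0}{L^3}\,\min\Big\{\frac{\sqrt d}{\alpha^2},\ \frac d\alpha\Big\}.
\]
In particular, this holds for finding an $\alpha$-SOSP. If $n\ge\alpha^{-2}$, it also holds with the empirical risk in place of $F$.
\end{theorem}

\subsection{A Matching Single-Pass Algorithm}

The upper bound is essentially that of Liu and Talwar~\cite{lt}. Their training procedure returns a list of iterates that contains an SOSP, and selecting from the list takes further evaluations. We therefore give a short variant that stops at an SOSP. It combines the dyadic gradient estimator of~\cite{arora}, the Hessian estimator of~\cite{lt} and the noisy power method~\cite{hp}.

Let $\eta\in(\alpha/16,\alpha/8]$ be a power of two. Let $\ell_t$ be the largest power of two that divides $t$ and is at most $1/\eta$. A new \emph{phase} begins whenever $\ell_t=1/\eta$. For $t=0,1,\dots,\lceil130/(\alpha\eta)\rceil$, do the following.
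\begin{enumerate}
\item Take the next $\ell_tn_0$ unused records. If a phase begins, let $(\hat g_t,\hat H_t)$ be their average of $(\nabla f,\nabla^2f)(x_t)$. Otherwise let it be $(\hat g_{t-\ell_t},\hat H_{t-\ell_t})$ plus their average of $(\nabla f,\nabla^2f)(x_t)-(\nabla f,\nabla^2f)(x_{t-\ell_t})$. In both cases, add $\mathcal N(0,\sigma_1^2I)$ to $\hat g_t$.
\item If a curvature move is under way, take its next step. Otherwise, if $\|\hat g_t\|>\alpha/2$, set $x_{t+1}=x_t-\eta\hat g_t/\|\hat g_t\|$.
\item If neither case applies, search for negative curvature. Starting from a random unit vector $e$, repeat the following $\tilde O(\alpha^{-1/2})$ times: compute $w=\hat H_te+\mathcal N(0,\sigma_2^2I)$, accept $e$ if $\ip ew\le-\sqrt\alpha/2$, and otherwise replace $e$ by the normalization of $e-w/2$. Use logarithmically many restarts.
\item If the search accepts no vector, return $x_t$. If it accepts $e$, choose the sign so that $\ip{\hat g_t}e\le0$, and begin a curvature move of $\lceil\sqrt\alpha/(4\eta)\rceil$ steps, each equal to $\eta e$.
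\end{enumerate}

\begin{theorem}[Upper Bound]\label{th-upper}
Let $\alpha,\epsilon\in(0,1]$ and $\delta,\omega\in(0,1/2)$. For suitable $n_0,\sigma_1,\sigma_2$, this algorithm is $(\epsilon,\delta)$-DP, uses $\tilde O(\alpha^{-3}+\sqrt d/(\epsilon\alpha^2))$ records, and queries each at most twice. Under Assumptions~\ref{as-loss} and~\ref{as-gap}, it returns an $\alpha$-SOSP with probability at least $1-\omega$.
\end{theorem}

\begin{corollary}\label{co-tight}
Let $0<\epsilon\le1$ and $0<\delta\le1/(20n)$, and consider the parameter range of Theorem~\ref{th-lower}.
\begin{enumerate}
\item[(a)] If $d\ge\alpha^{-2}$ and $n\ge\tilde\Omega(\sqrt d/(\epsilon\alpha^2))$, the least number of queries with which a DP algorithm finds an $\alpha$-SOSP is $\tilde\Theta(\sqrt d/\alpha^2)$.
\item[(b)] If $\epsilon$ is constant and $d\ge n^{2/3}$, the best error of a DP algorithm with $\tilde O(n)$ queries is $\alpha=\tilde\Theta((\sqrt d/n)^{1/2})$.
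\item[(c)] If $d\ge n^{4/5}$, the error $\alpha=(\sqrt d/n)^{2/3}$ requires $\tilde\Omega((n/\sqrt d)^{1/3})$ queries per record.
\end{enumerate}
\end{corollary}

For comparison, convex losses of moderate smoothness admit a linear-time algorithm with error $\tilde O(n^{-1/2}+\sqrt d/(n\epsilon))$~\cite{arora}.

\section{Extension to Distributed Learning}

Suppose the $n$ records are divided among several clients and are all drawn from $\mathcal D$. We consider protocols without a trusted server, as in~\cite{tao}. We require that the messages sent by each client be $(\epsilon,\delta)$-DP in its own records, whatever messages it receives.

\begin{corollary}\label{co-dist}
Let $\epsilon\le1$ be a positive constant, $\delta>0$ and $d\ge\alpha^{-2}$, in the parameter range of Theorem~\ref{th-lower}. Every such protocol that finds an $\alpha$-SOSP makes $\tilde\Omega(\sqrt d/\alpha^2)$ queries in total, however much it communicates. Conversely, suppose $n\ge\tilde\Omega(\sqrt d/\alpha^2)$ and each client holds $\tilde\Omega(\sqrt d/\alpha)$ records. Then $\tilde O(\sqrt d/\alpha^2)$ queries and $O(1/\alpha)$ messages of $O(d)$ numbers suffice.
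\end{corollary}

\section{Limitation Discussion}

Theorem~\ref{th-lower} counts evaluations. It does not determine the best error when they are unlimited. It also uses the second-order condition: our instance may have strict saddles that are easy to find, so the theorem says nothing about first-order stationary points.

We assume a bounded initial gap, as in~\cite{arora,lt,arjevani}. Tao et al.~\cite{tao} state the stronger assumption that $F$ has bounded range, although their bound on the number of steps uses the initial gap. Our losses grow linearly at infinity.

The upper and lower bounds differ polynomially when $d\ll\alpha^{-2}$. Corollary~\ref{co-tight}(a) covers every $\epsilon\le1$, but we have not determined the best near-linear-time error when $\epsilon$ is polynomially small.

\section{Conclusion}

For $d\ge\alpha^{-2}$, privately finding an $\alpha$-SOSP takes $\tilde\Theta(\sqrt d/\alpha^2)$ evaluations. An algorithm that protects only its output needs essentially as many as one that protects every iterate. The exponent $1/2$ is thus the limit of near-linear-time methods, and better exponents need polynomially many passes. It remains open whether first-order stationarity is cheaper.

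\appendix

\section{Useful Facts for Analysis}

\subsection{Probability Tools}

\begin{lemma}[{Matrix deviation and Dudley's inequality~\cite[Theorems 9.1.1 and 8.1.10]{versh}}]\label{le-jl}
Let $\mathcal T$ be a subset of a Euclidean ball of radius $C$. Suppose that, for some $V\ge2$ and all $\varepsilon\in(0,1)$, it is covered by $(V/\varepsilon)^k$ balls of radius $\varepsilon$. If $G$ has $d_1$ rows and i.i.d.\ $\mathcal N(0,1/d_1)$ entries, then
\[
\mathbb E\sup_{w\in\mathcal T}\big|\|Gw\|-\|w\|\big|\le C'\sqrt{k\log V/d_1}.
\]
\end{lemma}

\begin{lemma}[{Matrix Hoeffding~\cite[Theorem 1.3]{tropp}}]\label{le-hoeffding}
With probability $1-\omega$, the average of $N$ i.i.d.\ symmetric $d\times d$ matrices of norm at most $R$ is within $CR\sqrt{\log(4d/\omega)/N}$ of its mean. By dilation, the same holds for vectors in $\R^d$.
\end{lemma}

\subsection{Privacy Preliminaries}

\begin{lemma}[Gaussian composition~\cite{bs}]\label{le-gauss}
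Consider adaptively composed Gaussian mechanisms with $\ell_2$-sensitivities $\Delta_j$ and noise variances $\sigma_j^2$. For $\epsilon\le1$ and $\delta\le1/2$, they are $(\epsilon,\delta)$-DP if $\sum_j\Delta_j^2/\sigma_j^2\le c\,\epsilon^2/\log(1/\delta)$.
\end{lemma}

\begin{lemma}[Subsampling~\cite{bbg}]\label{le-sub}
Running a $(1,\delta)$-DP algorithm on a uniformly random subset containing a fraction $\vartheta$ of the records is $(2\vartheta,\delta)$-DP.
\end{lemma}

\subsection{Geometric Tools}

\begin{lemma}\label{le-partition}
There is a smooth partition of unity $\{\beta_c\}$ on $\R^{m+1}$ with the following properties. Each support lies in a cube of side $h$. A ball of radius $h/P$ meets at most $m+2$ supports. For $k\le5$, $\|D^k\beta_c\|\le(P^4/h)^k$.
\end{lemma}

\begin{proof}
Take the $m+2$ tilings by cubes of side $h$ that are shifted by $\frac{jh}{m+2}(1,\dots,1)$, for $0\le j\le m+1$. For each cube take a product of one-dimensional cutoffs. Choose it to vanish within $\frac h{4(m+2)}$ of the faces and to equal one at distance at least $\frac h{2(m+2)}$ from them. A coordinate of a point can be closer than $\frac h{2(m+2)}$ to a face in at most one tiling. There are $m+1$ coordinates, so in some tiling the product equals one. Divide the products by their sum, which lies in $[1,m+2]$.

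Supports from the same tiling are $\frac h{2(m+2)}$ apart, which gives the second claim. Each partial derivative of order $k$ is at most $C(m^2/h)^k$, which gives the third.
\end{proof}

\begin{lemma}\label{le-tensor}
For $w\in\R^N$, let $\Gamma(w)=\gamma(w_1)\otimes\dots\otimes\gamma(w_N)$. With constants independent of $N$,
\[
\|D^k\Gamma\|\le C\quad(k\le6),\qquad\|\Gamma(w)-\Gamma(w')\|\ge c\min\{1,\|w-w'\|\}.
\]
The same holds with circle distances if the indices are reduced modulo integers that are at least $10$.
\end{lemma}

\begin{proof}
At every point, two consecutive entries of $\gamma$ are positive. Their log-ratio is strictly monotone with nonzero derivative, because $(\log\psi)''<0$. So $\gamma$ is an injective immersion. It commutes with integer shifts, and points at distance at least $4$ have orthogonal images. By compactness,
\[
0\le\ip{\gamma(u)}{\gamma(u')}\le1-c\min\{1,|u-u'|^2\}.
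\]
Multiplying over the coordinates gives the lower bound.

For a unit vector $e$, let $R_i(t,t')=\ip{\gamma(w_i+te_i)}{\gamma(w_i+t'e_i)}$. Then
\[
\|D^k\Gamma(w)[e,\dots,e]\|^2=\partial_t^k\partial_{t'}^k\exp\Big(\sum_i\log R_i\Big)\Big|_{t=t'=0}.
\]
Since $\|\gamma\|=1$, both $\log R_i$ and its first derivatives vanish at the origin. Its derivatives of orders $2$ to $12$ there are at most $Ce_i^2$, and $\sum_ie_i^2=1$. So the right side is at most $C$, and polarization finishes the proof.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec-instance}}

\subsection{Proof of Lemma~\ref{le-stretch}}

\begin{proof}
Let $e_0,\dots,e_{J-1}$ be orthonormal, and define the unit vector
\[
\Phi(s,y)=\sum_{j\in\Z}\gamma_j(s)\,e_{j\bmod J}\otimes\Gamma(\lambda_jy).
\]
It takes values in a finite-dimensional space. In the chart at $(s,y)$ only $O(1)$ levels occur, and each has $\lambda_j\asymp\lambda$. So each $\lambda_jy$ has bounded derivatives in the chart, and by Lemma~\ref{le-tensor} so does $\Phi$.

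For $|s-s'|\le J/2$,
\[
1-\ip{\Phi(s,y)}{\Phi(s',y')}=1-\ip{\gamma(s)}{\gamma(s')}+\sum_j\gamma_j(s)\gamma_j(s')\big(1-\ip{\Gamma(\lambda_jy)}{\Gamma(\lambda_jy')}\big).
\]
This is at least $c\min\{1,|s-s'|^2+\lambda^2\|y-y'\|^2\}$. That is clear if $\ip{\gamma(s)}{\gamma(s')}\le1/2$, and otherwise it follows from Lemma~\ref{le-tensor}. Hence $\Phi$ has all the required properties except for its dimension.

Let $\mathcal T$ consist of the values of $\Phi$, their differences, and the derivatives of $\Phi$ of orders $1$ to $5$ along unit directions in all charts. The $k$-th derivative of $\Phi$ in $(s,y)$ is at most $C2^{kJ}$. So $\mathcal T$ is a union of $O(J)$ images, under $2^{CJ}$-Lipschitz maps, of sets of dimension $O(m)$ and diameter $O(J)$. By Lemma~\ref{le-jl}, some matrix $G$ with $d_1$ rows preserves all norms in $\mathcal T$ up to an additive error $C\sqrt{mJ/d_1}\le C\sqrt{c_1}$.

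Put $E_1=G\Phi$. For small $c_1$ the upper bounds persist, and so does the bound $\|DE_1w\|\ge c\|w\|$ at the center of each chart. Taylor's theorem then gives the distance bound for chart norms below a constant $c'$ that does not depend on $c_1$. For all other pairs, the distance under $\Phi$ is at least a constant, and the additive error is at most half of it.
\end{proof}

\subsection{Proof of Lemma~\ref{le-regular}}

\begin{proof}
\textbf{The gluing map.}
On $\cG$ we have $|Y_{t,c}|\le3\sqrt m$ and $|H_{c,k}|\le P^{21}$. On $S^m$ we also have
\begin{equation}\label{eq-close}
|\tilde A-A|\le P^{-8},\qquad |g-g^*|\le CP^{-8}.
\end{equation}
The derivatives of $g$ in $v$ alone are at most $Cg_0$, and we fix $g_0$ so that $|\partial_vg|\le1/2$. By Lemma~\ref{le-partition}, the $k$-th derivatives of $g$ and $H$ in $(y,v)$ are at most $CP^{35k}$ and $CP^{22+34k}$ respectively, for $1\le k\le5$.

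Use the scaled coordinates $(P^{200}y,\Lambda v,\nu)$. In these, $\Psi$ is the identity plus $(0,\Lambda g,H)$. By the bounds above, this displacement has first derivative at most $3/4$, and its derivatives of orders $2$ to $5$ are at most $C$. Hence $\Psi$ is a diffeomorphism, and $\Psi^{\pm1}$ have bounded derivatives in the scaled coordinates.

\textbf{The embedding.}
A chart involves $\Psi^{\pm1}$ only if $s$ is within $O(1)$ of $J\Z$, where $\lambda\asymp P^{200}$. So $\Lambda v_j$ and $\nu_j$ have bounded derivatives in every chart, for every active level $j$. The same then holds for $E$, up to order $5$.

For fixed $(s,y)$, Lemma~\ref{le-tensor} and the near-orthonormality of the keys show that $E_2$ separates any two points by at least $c$ times their distance in $(\Lambda v,\nu)$, truncated at one. Changing $(s,y)$ by chart norm $\varrho$ changes $E_2$ by at most $C\varrho$ and $E_1$ by at least $c\varrho$. Together these facts give
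\begin{equation}\label{eq-bilip}
\|E(p')-E(p)\|\ge c\,|p'|_p.
\end{equation}

\textbf{The tube.}
Let $\|x-E(p)\|\le2r$, and let $e$ denote $E$ in the chart at $p$. By~\eqref{eq-bilip}, every nearest point to $x$ has chart norm at most $4r/c$. The function $w\mapsto\frac12\|x-e(w)\|^2$ has Hessian
\[
\mathcal H=De^\top De-\ip{x-e}{D^2e}.
\]
For small $r$, we have $c'I\preceq\mathcal H\preceq CI$ on the ball of radius $5r/c$. So the nearest point is unique. Apply the implicit function theorem to $De(w)^\top(x-e(w))=0$. It gives $D\pi=\mathcal H^{-1}De^\top$, and it bounds the first three derivatives of $\pi$ by $C$. Since $\nabla u=2(x-E(\pi(x)))/r^2$, the same holds for $u$.

\textbf{The loss.}
We have $|aW|\le C$ and $\|z(v)\|\le8\sqrt m$. The function $g$ enters~\eqref{eq-phi} only for $s\ge J-1$, through $v+g=v_J$. So $\phi_z$ and its first three derivatives are bounded in every chart. The bracket in~\eqref{eq-loss} therefore has three bounded derivatives. It is at least $-C$ everywhere and at most $C$ at $x_0$. A small constant $\kappa$ gives both assumptions.
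\end{proof}

\subsection{Proof of Lemma~\ref{le-sosp}}

\begin{proof}
Write $F_0=F/\kappa$ and $R(x)=\sqrt{1+\|x-x_0\|^2}$. Suppose $\|\nabla F_0(x)\|\le\alpha':=\alpha/\kappa$. Note that $\alpha'\le c_1a/(\kappa J)$, and that $r$, $B$ and $\kappa$ do not depend on $c_1$. We may assume $\alpha'\le r/4$.

\textbf{Case 1: $u\ge1/2$.}
Here $F_0=-B(1-u)_+^4+R$ and $r/2\le\|\nabla R\|\le1$. So we must have $u<1$ and $4B(1-u)^3\|\nabla u\|\in[r/4,2]$. Since $\|\nabla u\|=2\sqrt u/r$, this gives $B(1-u)^3\in[r^2/32,r/2]$. The second derivative of $F_0$ along the unit normal is then at most
\[
-24B(1-u)^2/r^2+8B(1-u)^3/r^2+1\le-24B^{1/3}(r^2/32)^{2/3}/r^2+4/r+1.
\]
For large $B$ this is at most $-1$, so $x$ is not an $(\alpha,c_2)$-SOSP.

\textbf{Case 2: $1/4\le u\le1/2$.}
The first term of the bracket in~\eqref{eq-loss} has gradient norm at least $B/(2r)$. The other terms have gradients bounded independently of $B$. So this case does not occur.

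\textbf{Case 3: $u<1/4$.}
Let $p=\pi(x)$ and $\phi=\mathbb E\phi_z$. Here $F_0=-B(1-u)^4+\phi\circ\pi$. The gradient of the first term is normal to $E(\cM)$. The gradient of the second is $De\,\mathcal H^{-1}\nabla\phi$, which is tangent. Hence
\[
\|x-E(p)\|\le\alpha',\qquad\|\nabla\phi(p)\|\le C\alpha'\quad\text{in the chart at }p.
\]
Suppose $|v|\le K$. We show that this either contradicts the second bound or forces negative curvature.

Put $\bar\mu=\mathbb Ez(v)/(a\sqrt m)$ and $\bar A=\ip{\bar y}{\bar\mu}$. Clipping changes the mean of each $z_t$ by at most $\mathbb E(\|\xi\|-2\sqrt m)_+\le Ce^{-m/2}$. Therefore
\begin{equation}\label{eq-mean}
\|\bar\mu-\mu(v)/\sqrt m\|\le0.01.
\end{equation}
So $\|\bar\mu\|\in[0.98,1.02]$, and $|\bar A-\tilde A|\le0.02$ by~\eqref{eq-close}. Differentiating~\eqref{eq-phi} gives
\[
\frac{\partial_s\phi}{a}=-\frac1{20J}-\chi_1'\,\frac{2+\bar A}{20}+\chi_2'\,\frac{9-19\bar A}{20}-\chi_3'\Big(\frac3{10}+2\chi(8\tilde A-1)-\bar A\Big).
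\]
The second term is nonpositive. So is the last, because $\bar A\ge3/10$ implies $\tilde A\ge1/4$. For small $c_1$ we have $C\alpha'<a/(20J)$, so the third term must be positive. Thus
\[
s\in[J/2+1,\,J/2+2]\qquad\text{and}\qquad\bar A<1/2.
\]
In this range $\lambda\le4$, $\theta\ge1/20$ and $\chi_3=0$. Hence the function $(\frac12-y_0)_+^4-a\theta\ip{\bar y}{\bar\mu}$ has gradient at most $C\alpha'$ on the sphere.

Suppose first that $y_0\ge1/4$, and use $\bar y$ as the coordinate. The gradient is $\varrho\bar y-a\theta\bar\mu$, where $\varrho=4(\frac12-y_0)_+^3/y_0\ge0$, and its norm is at most $C\alpha'\le a\theta/10$. So $\varrho>0$, which gives $\|\bar y\|\ge\sqrt3/2$. Also, the angle between $\bar y$ and $\bar\mu$ is acute, with sine at most $0.11$. Then $\bar A>1/2$, a contradiction.

Now suppose that $y_0<1/4$. The quartic term has spherical gradient at least $\|\bar y\|/16$, so $\|\bar y\|\le20a$. Thus $y$ is close to the pole $y_0=-1$. At that pole, the quartic term has second derivative $-27/2$ along every great circle. So $\phi$ has second derivative at most $-10$ along a great circle through $y$. The image of this circle under $E$ has bounded first and second derivatives, $F_0=\phi-B$ on it, and $\|\nabla F_0(E(p))\|\le C\alpha'$. By the chain rule, $\lambda_{\min}(\nabla^2F_0(E(p)))\le-c$. Since $\|x-E(p)\|\le\alpha'$, we get $\lambda_{\min}(\nabla^2F_0(x))\le-c/2$. So $x$ is not an $(\alpha,c_2)$-SOSP if $c_2$ is small.
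\end{proof}

\subsection{Proof of Lemma~\ref{le-ledger}}

\begin{proof}
A label is obtained from an initial one through at most $Q+1\le P$ creations. A creation without a crossing changes $k$ and $l$ by $O(1)$. Consider a creation with a crossing $(\sigma,y,v)$, and use that $\Psi^{\pm1}$ are Lipschitz in the scaled coordinates.

Up to $O(1/\Lambda)$, the number $k/\Lambda$ moves from $v$ to $v+g(y,v)$ if $\sigma=1$, and in the opposite direction if $\sigma=-1$. By~\eqref{eq-close}, $I_t(0,k/\Lambda)$ changes by $\sigma I_t(v,v+g^*)+O(P^{-8})$.

The name changes by $\sigma H(y,v)+O(1)$. The cells contributing to $H(y,v)$ have centers within $Ph$ of $(y,v)$, so
\[
|H(y,v)-P^{20}\tau(y,v)|\le P^{12}+1+P^{24}h.
\]
Summing over the creations proves both bounds.
\end{proof}

\subsection{Proof of Lemma~\ref{le-sim}}

\begin{proof}
Condition on $(\mu,\xi)$, satisfying the first condition of $\cG$. Condition also on the records, the table $Y$, the algorithm's coins and the sequence of fresh vectors. The transcript is then determined by the differences of $H$ that are read, and the entries $H_e$ are independent.

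At any time, join two cells if their difference has been read. This graph has at most $7(m+2)(Q+1)\le P^2$ non-isolated cells. The centers in one component have diameter at most $P^3h$. So the integers $\tau_e:=H_e-X_e$ vary by at most $1+P^{26}h\le2$ on a component.

Choose a root in each component, and let $\Delta_e$ be the known difference between $H_e$ and the entry at its root. The probability of the transcript so far is
\begin{equation}\label{eq-lik}
\prod_{\text{components }S}\ \sum_{u\in\Z}\ \prod_{e\in S}\Pr[X_e=u+\Delta_e-\tau_e].
\end{equation}
Given the transcript, the entries at the roots are independent, with probabilities proportional to the summands in~\eqref{eq-lik}.

\textbf{Part (b).}
In each component, shift $u$ by the value of $\tau_e$ at the root. Each factor in~\eqref{eq-lik} is then within a factor $\exp(\pm2P^{-10})$ of the corresponding factor for $\tau=0$. So the probabilities of any transcript differ by a factor $\exp(\pm2P^{-8})$ at most.

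\textbf{Part (a).}
The conditional log-probability of a root entry is $P^{-8}$-Lipschitz in $u$. If some value has probability $\varpi$, then $1\ge\varpi\sum_{k\ge0}e^{-kP^{-8}}\ge\varpi P^8$. So every value has probability at most $P^{-8}$.

Call it a \emph{collision} if a new label evaluates to the same key index as an earlier label that is not equivalent to it. On $\cG$, Lemma~\ref{le-ledger} shows that all names are smaller than $\Omega/2$ in absolute value. So a collision requires the difference of the two names to evaluate to zero. This difference is either a nonzero constant, or has a nonzero coefficient on some root entry. It therefore vanishes with conditional probability at most $P^{-8}$. There are $O(Q+1)\le P$ labels, so $\cG$ and a collision occur together with probability at most $P^{-6}$.

Now remove the conditioning, and run the simulator with each new label given the actual key at its evaluated index. Until the first collision these indices are distinct. So up to that time the run has the law of the ideal run, and the unlisted keys are independent of the transcript. A query therefore touches an unlisted key with probability at most $P^{112}\exp(-d_2/1800)\le P^{-2}$.

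Suppose that $\cG$ holds, that there is no collision, and that no query touches an unlisted key. We check that every answer is the real one. If $x$ is outside the tube, this is clear. If $x$ is in the tube, then by~\eqref{eq-touch} Step~1 succeeds, and the chosen key is active at $\pi(x)$. By Lemma~\ref{le-stretch}, the first two coordinates of $\pi(x)$ have norm at most $2r/c<1$ in the chart at $(s,y)$. So $\pi(x)$ lies in the open set $\cU$, and the simulator computes~\eqref{eq-loss} correctly in a neighborhood of $x$.

Neither part used any relation between the records and $\xi$, so a record may be replaced.
\end{proof}

\section{Omitted Proofs in Section 6}

\subsection{Proof of Lemma~\ref{le-trace}}

\begin{proof}
\textbf{Reduction to linear measurements.}
Modify the ideal run as follows. When $Y_{t,c}$ is first read, by a query with anchor $y$, give it the value $\ip{\bar y}{\mu_t}+P^{-10}\eta_{t,c}$. At most $P^2$ entries are read. If $\|\mu_t\|\le2\sqrt m$, the mean of each entry moves by at most $P^2h$. Given $(\mu,\xi)$, the Kullback--Leibler divergence between the two transcripts is thus at most $P^2(P^{12}h)^2=P^{-34}$. By Pinsker's inequality it suffices to treat the modified run.

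Fix a round $t$ and drop it from the notation. In the modified run, a query that uses this round learns about $(\mu,\xi_1,\dots,\xi_n)$ only through one vector $z_i$ and one number $\ip{\bar y}\mu$. Here we use $\tau=0$. Add these numbers to the transcript, and stop the run just before a $(q+1)$-st query uses the round.

\textbf{A martingale bound.}
At any time, let $S$ be the set of observed records and $V$ the span of the measured vectors $\bar y$. Put
\[
Z=\mu-a\sum_{i\in S}\xi_i=(1+a^2|S|)\mu-a\sum_{i\in S}z_i.
\]
Build an orthonormal basis of $V$ by Gram--Schmidt as the measurements arrive, and consider one basis vector $e$. Just before it is measured, the posterior density of $\mu$ is proportional to
\[
\exp\Big(-\tfrac12\|\mu\|^2-\tfrac12\sum_{i\in S}\|z_i-a\mu\|^2\Big),
\]
on an affine subspace that contains the direction $e$. So, given the past, $\ip eZ\sim\mathcal N(0,1+a^2|S|)$. Each record observed later adds $-a\ip e{\xi_i}$ to $\ip eZ$, and this increment is $\mathcal N(0,a^2)$ given the past.

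The final value of $\ip eZ$ is therefore sub-Gaussian with variance proxy $1+a^2q$. It exceeds $\ell\sqrt{1+a^2q}$ in absolute value with probability at most $2e^{-\ell^2/2}=2P^{-8}$. Take a union bound over at most $q$ basis vectors and $T$ rounds. With probability $1-O(1/P)$, every light round ends with
\[
\|\Pi_VZ\|\le\ell\sqrt{q(1+a^2q)}\le\ell(\sqrt q+aq)\le\sqrt m/80,
\]
where $\Pi_V$ is the orthogonal projection onto $V$.

\textbf{Tracing.}
An anchor of a query using the round has $\bar y\in V$ and $\|\bar y\|\le1$. If $\ip{\bar y}\mu\ge\sqrt m/16$, then
\[
a\sum_{i\in S}\ip{\bar y}{\xi_i}=\ip{\bar y}\mu-\ip{\bar y}Z\ge\sqrt m/20.
\]
Since $|S|\le q$, some $i$ has $\ip{\bar y}{\xi_i}\ge\sqrt m/(20aq)\ge2\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{th-lower}}

\begin{proof}
Take $c_0\le c_2$ small. We have $m\asymp d/L$, $\ell^2\asymp L$ and $K\asymp1/(\alpha L)$, so
\[
Kq\asymp L^{-3}\min\{d/\alpha,\ \sqrt d/\alpha^2\}.
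\]
It suffices to derive a contradiction from $Q+1\le Kq/220$. Under the first condition of $\cG$, each $\tau_{i,t}$ in~\eqref{eq-tag} is $Cn\sqrt m$-Lipschitz, so Lemmas~\ref{le-sim} and~\ref{le-ledger} apply to it.

In an ideal run, let the \emph{final label} be the one chosen in Step~1 when the output is processed. Define
\[
S_{i,t}=\sum\sigma\,\tau_{i,t}(y,v),
\]
where the sum is over the history of the final label, and put $S_{i,t}=0$ if there is no final label. This is a function of $(\mu,\xi)$ and the transcript, whichever tag function the instance uses.

\textbf{Step 1: Without tags, progress is attributed to some record.}
Let $\tau=0$. Then the tables and keys are independent of $\xi$. Given them and $\mu$, the records are i.i.d.\ with population risk $F$, so the accuracy guarantee applies. By Lemmas~\ref{le-sosp}, \ref{le-sim}(a) and~\ref{le-trace}, with probability at least $2/3$ the following all hold: $\cG$ occurs, the conclusion of Lemma~\ref{le-trace} holds, and there is a final label with $|k/\Lambda|\ge K-2$. In the last claim we used that passing to the other side of the gluing changes $v$ by at most $g_0\le1$.

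On this event, at least $K-2$ windows $t$ have $|I_t(0,k/\Lambda)|\ge1$. Each query uses at most $11$ rounds, so at most $11(Q+1)/q\le K/20$ rounds are not light. Hence, for at least $K/2$ of these windows, all five rounds $t-2,\dots,t+2$ are light.

Fix such a window, and a crossing $(\sigma,y,v)$ with $I_t(v,v+g^*(y,v))\ne0$. Then $|v-t|<1$ modulo $T$, and $A(y,v)>1/8$. Since $\sum_{t'}\gamma_{t'}(v)\le2$, some round $t'$ with $|t'-v|<2$ has $\ip{\bar y}{\mu_{t'}}\ge\sqrt m/16$. This round is light, and it was used by the query that made the crossing. By Lemma~\ref{le-trace}, some $\rho_i(y)$ equals one, so
\[
\sum_iw_i(y)=1-\prod_i(1-\rho_i(y))=1.
\]
Lemma~\ref{le-ledger} now gives $|\sum_iS_{i,t}|\ge1-P^{-5}$. So $|S_{i,t}|\ge1/(2n)$ for some $i$.

There are $4Kn$ pairs $(i,t)$, and the expected number with $|S_{i,t}|\ge1/(2n)$ is at least $K/3$. Therefore some fixed pair satisfies
\begin{equation}\label{eq-charge}
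\Pr\big[|S_{i,t}|\ge1/(2n)\big]\ge1/(12n).
\end{equation}

\textbf{Step 2: With tags, the output is marked.}
Build the instance with $\tau=\tau_{i,t}$ for this pair. Let $O\subset\R^d$ be the set of points that touch a key $b_{j,k,l}$ with $P^{20}/(4n)\le|l|\le\Omega/2$. This set depends only on the keys. By Lemma~\ref{le-sim}(b), inequality~\eqref{eq-charge} still holds up to $O(1/P)$. By Lemmas~\ref{le-ledger} and~\ref{le-sim}(a),
\[
\Pr[\hat x(D)\in O]\ge1/(12n)-C/P.
\]

\textbf{Step 3: Without the record, the output is not marked.}
Keep the same tables and keys. Obtain $D'$ by replacing record $i$ with one whose noise is drawn afresh. In the ideal run on $D'$ with $\tau=0$, the transcript is independent of the original vectors $\xi_{i,t'}$. So, except with probability $(Q+1)Te^{-\ell^2/2}\le1/P$, every anchor has $\ip{\bar y}{\xi_{i,t'}}\le\ell$ for all $t'$. Then $\tau_{i,t}$ vanishes at every crossing.

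By Lemma~\ref{le-sim}(b), this also holds with probability $1-O(1/P)$ when $\tau=\tau_{i,t}$. On $\cG$, Lemma~\ref{le-ledger} then bounds every listed name by $P^{15}<P^{20}/(4n)$. By Lemma~\ref{le-sim}(a),
\[
\Pr[\hat x(D')\in O]\le C/P.
\]

\textbf{Step 4: Contradiction.}
For every outcome of the construction, $D$ and $D'$ satisfy Assumption~\ref{as-loss} and differ in at most one record. Apply DP for each outcome and average:
\[
\frac1{12n}-\frac CP\le\frac{Ce^\epsilon}P+\frac1{20n}.
\]
This is false for large $C_0$, because $P\ge C_0ne^\epsilon$.

\textbf{The empirical risk.}
Lemma~\ref{le-sosp} uses the distribution of $z$ only through~\eqref{eq-mean}. On $\cG$ no record of $D$ is clipped. If $n\ge\alpha^{-2}$, then with probability $1-1/P$ all $t$ satisfy
\[
\Big\|\frac1n\sum_i\xi_{i,t}\Big\|\le2\sqrt{m/n}\le a\sqrt m/200.
\]
So~\eqref{eq-mean} holds for the empirical distribution, and Step~1 goes through unchanged.
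\end{proof}

\subsection{Proof of Theorem~\ref{th-upper}}

\begin{proof}
\textbf{Privacy.}
All steps have length $\eta$. So each gradient or Hessian term averaged at time $t$ has norm at most $\ell_t\eta\le1$, and each average has sensitivity $2\eta/n_0$. A phase has path length one, so it contains $O(\alpha^{-1/2})$ searches and at most $N=\tilde O(1/\alpha)$ products $\hat H_te$. Given the earlier noisy values, a record affects only one gradient average and the products in one phase. By Lemma~\ref{le-gauss}, it suffices to take
\[
\sigma_1=\frac{C\eta\sqrt{\log(1/\delta)}}{n_0\epsilon},\qquad\sigma_2=\sqrt N\,\sigma_1.
\]

\textbf{Estimation error.}
The batch at time $t$ is independent of $x_0,\dots,x_t$. By Lemma~\ref{le-hoeffding}, its sampling error is $\tilde O(\ell_t\eta/\sqrt{\ell_tn_0})=\tilde O(\sqrt{\eta/n_0})$. Each estimate is a sum of at most $1+\log_2(1/\eta)$ averages. So we can choose $n_0=\tilde O(1/\alpha+\sqrt d/\epsilon)$ such that, with probability $1-\omega/3$, all $t$ satisfy
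\[
\|\hat g_t-\nabla F(x_t)\|\le\alpha/128,\qquad\|\hat H_t-\nabla^2F(x_t)\|\le\sqrt\alpha/8.
\]
We also have $\sigma_2=\tilde O(\sqrt\alpha/(n_0\epsilon))$. So, with probability $1-\omega/3$, every noise vector in the searches has norm at most $\sqrt\alpha/32$, and has component at most $\sqrt\alpha/(64\sqrt d)$ along a fixed bottom eigenvector $e_*$ of the current $\hat H_t$. The number of records used is $n_0\sum_t\ell_t=\tilde O(n_0/\alpha^2)$, as claimed.

\textbf{The search.}
An accepted vector satisfies $e^\top\nabla^2F(x_t)e\le-\sqrt\alpha/4$. Conversely, suppose $\lambda_{\min}(\nabla^2F(x_t))\le-\sqrt\alpha$. The matrix $M=I-\hat H_t/2$ is positive semi-definite, with top eigenvalue $1+\lambda$, where $7\sqrt\alpha/16\le\lambda\le1$. A rejected vector has $e^\top Me\le1+9\sqrt\alpha/32$. Since $\|Me\|^2\le(1+\lambda)e^\top Me$, it follows that
\[
\|e-w/2\|\le1+\frac\lambda2+\frac{9\sqrt\alpha}{64}+\frac{\sqrt\alpha}{64}\le1+\lambda-\frac{\sqrt\alpha}{16}.
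\]
If $|\ip e{e_*}|\ge1/(2\sqrt d)$, then
\[
|\ip{e-w/2}{e_*}|\ge\big(1+\lambda-\sqrt\alpha/64\big)|\ip e{e_*}|.
\]
So each rejection multiplies $|\ip e{e_*}|$ by at least $1+\sqrt\alpha/50$. This can happen only $O(\alpha^{-1/2}\log(2d))$ times. A random start has the required correlation with constant probability. With logarithmically many restarts, all such searches accept a vector, except with probability $\omega/3$. Hence a returned point is an $\alpha$-SOSP.

\textbf{Termination.}
A gradient step decreases $F$ by at least $\eta(\alpha/2-\alpha/128-\eta/2)\ge\eta\alpha/4$. A curvature move has length $R\in[\sqrt\alpha/4,\,3\sqrt\alpha/8]$, and it changes $F$ by at most
\[
\frac{\alpha R}{128}-\frac{\sqrt\alpha R^2}8+\frac{R^3}6\le-\frac{\alpha R}{128}.
\]
By Assumption~\ref{as-gap}, the completed moves have total length at most $128/\alpha$. So the algorithm returns before the loop ends.
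\end{proof}

\subsection{Proof of Corollary~\ref{co-tight}}

\begin{proof}
If $d\ge\alpha^{-2}$, then $\alpha^{-3}\le\sqrt d/\alpha^2\le d/\alpha$. For (a), the lower bound is Theorem~\ref{th-lower}. For the upper bound, run the algorithm of Theorem~\ref{th-upper} with privacy parameter $1$ on a random subset of $\tilde O(\sqrt d/\alpha^2)\le\epsilon n/2$ records, and apply Lemma~\ref{le-sub}.

For (b), Theorem~\ref{th-lower} with $Q=\tilde O(n)$ gives $\alpha\ge\tilde\Omega(\min\{(\sqrt d/n)^{1/2},d/n\})$. If $d\ge n^{2/3}$, then $n^{-1/3}\le(\sqrt d/n)^{1/2}\le d/n$, so Theorem~\ref{th-upper} matches this bound.

For (c), the condition $d\ge n^{4/5}$ is equivalent to $d\ge\alpha^{-2}$, and $\sqrt d/\alpha^2=n\,(n/\sqrt d)^{1/3}$.
\end{proof}

\section{Omitted Proofs in Section 7}

\subsection{Proof of Corollary~\ref{co-dist}}

\begin{proof}
The output of a protocol is DP in the pooled dataset, so Theorem~\ref{th-lower} gives the lower bound.

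The algorithm of Theorem~\ref{th-upper} has $O(1/\alpha)$ phases. Each uses $\tilde O(n_0/\eta)=\tilde O(\sqrt d/\alpha)$ fresh records. From the previous phase it needs only the current point and any unfinished curvature move. Assign each phase to a client with enough unused records. Under the stated conditions, at most half of any client's records are left over, so all phases can be assigned. Each message is a function of the messages received and the noisy values of one phase, and different phases use disjoint records. The privacy proof of Theorem~\ref{th-upper} therefore applies to each client.
\end{proof}

\end{document}
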